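\docum​entclass[letterpaper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.7cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{pro}[teo]{Problem}
\theoremstyle{definition}
\newtheorem{algo}[teo]{Algorithm}
\newtheorem{rem}[teo]{Remark}
\newtheorem{exam}[teo]{Example}
\newtheorem{ls}{Line Search}
\numberwithin{equation}{section}
\setlist[enumerate,1]{label=\textup{(\roman*)}}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathcal H}
\newcommand{\G}{\mathcal G}
\newcommand{\K}{\mathcal K}
\newcommand{\B}{\mathcal B}
\newcommand{\LL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\operatorname{Id}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}

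\title[Nonlinear convex compositions at an additive cost]
{Nonlinear Convex Compositions at an Additive Cost,\\
for Every Cone and beyond Lipschitz Continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study convex problems in Hilbert spaces that contain a term $\psi\circ d$,
where $d$ is a differentiable $K$-convex mapping, $\psi$ is a $K$-nondecreasing
Lipschitz convex function, and $K$ is an arbitrary closed convex cone in a space
of dimension $m$. As in primal-dual splitting, $d$ is accessed through its
values and the products $[\nabla d(x)]^*w$. When the Lagrangian has a Lipschitz
gradient, the available bounds on the number of evaluations needed for accuracy
$\eps$ are of order $\eps^{-1}$ or $m\eps^{-1/2}$. We prove that
$O(\eps^{-1/2}+m\log^7(m/\eps))$ evaluations suffice, whatever the cone. More
generally, one deterministic algorithm attains, for every modulus of continuity
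and without knowing it, the optimal complexity of minimizing a single function
plus this additive term. Both terms are necessary, the second one up to
logarithms. The algorithm uses the rejected trials of a primal-dual search to
correct a model of $\nabla d$. The model is measured in the covariance norm of a
log-concave distribution of multipliers, and the cost of maintaining it is
controlled by thin-shell estimates from convex geometry. Applications include
nonlinear semidefinite programming and robust optimization.
\end{abstract}

\maketitle

\section{Introduction}

The subject of this article is the number of evaluations needed to solve the
following problem.

\begin{pro}\label{pro:main}
Let $\HH$ and $\G$ be real Hilbert spaces, let $\K$ be a Euclidean space of
dimension $m\ge1$, and let $K\subset\K$ be a nonempty closed convex cone. Let
$f\in\Gamma_0(\HH)$ and $g\in\Gamma_0(\G)$, and let $L\colon\HH\to\G$ be linear
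and bounded. Let $h\colon\HH\to\R$ be convex and $d\colon\HH\to\K$ be
$K$-convex, both continuously differentiable. Let $\psi\in\Gamma_0(\K)$ be
$K$-nondecreasing, with $W=\dom\psi^*$ bounded, and set
$\LL_w=h+\scal{w}{d(\cdot)}$. The problem is to
\begin{equation}\label{e:main}
\underset{x\in\HH}{\text{minimize}}\quad F(x)=f(x)+g(Lx)+h(x)+\psi(d(x)),
\end{equation}
given $z_0\in\dom F$, $R>0$, and $G>0$ such that the closed ball $\B(z_0,R)$
contains a solution $\bar x$ and $\|\nabla\LL_w(x)\|\le G$ for every $w\in W$
and $x\in\B(z_0,3R)$.
\end{pro}

The boundedness of $W$ means that $\psi$ is Lipschitz continuous. Conic
constraints are reduced to this case in Section~\ref{sec:app}. The model
\eqref{e:main} is the main application of the primal-dual line search of Atenas,
Brice\~no-Arias, Guerrero, and Rold\'an \cite[Section~4]{ABGR}. In their
tomography experiments the running time is governed by the evaluations of $d$
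and of $[\nabla d(x)]^*w$, and we adopt this measure of cost. The data $f$, $g$,
$L$, and $\psi$ are known, and a \emph{call} at $(x,w)\in\HH\times\K$ returns
\begin{equation*}
h(x),\qquad\nabla h(x),\qquad d(x),\qquad[\nabla d(x)]^*w.
\end{equation*}
A full derivative $\nabla d(x)$ therefore costs $m$ calls. The regularity of the
data is described by
\begin{equation*}
\omega(t)=\sup\big\{\|\nabla\LL_w(x)-\nabla\LL_w(y)\|\ \big|\ w\in W,\
x,y\in\B(z_0,3R),\ \|x-y\|\le t\big\},
\end{equation*}
and we set
\begin{equation}\label{e:N}
N(\eps)=\min\big\{n\ge1\ \big|\ R\,\omega(Rn^{-3/2})\le\eps\sqrt n\big\}.
\end{equation}
If $\omega(t)\le\ell t^\nu$ with $\nu\in[0,1]$, then
$N(\eps)\le\lceil(\ell R^{1+\nu}/\eps)^{2/(1+3\nu)}\rceil$. In the Lipschitz
case $\nu=1$, this is $\lceil\sqrt{\ell R^2/\eps}\,\rceil$.

When $d=0$, these are the optimal complexities of first-order minimization
\cite{GN,NesterovBook}, and they can be attained without knowing $\ell$ or $\nu$
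\cite{Lan,NesterovUniv}.

When $d$ is affine, $m$ calls determine it, so the composition costs at most $m$
additional calls. In the Lipschitz case, the methods in
\cite{CP,Nemirovski04,Nesterov05} need $O(\eps^{-1})$ calls, and this cannot be
improved if $m$ is unrestricted \cite{Nemirovski92}. For the maximum of finitely
many linear functions, Karmarkar, O'Carroll, and Sidford \cite{KOS1,KOS2} reach
$\eps^{-2/3}$ up to logarithms, which matches the lower bound in \cite{KS}.

When $d$ is nonlinear, its derivative changes along the iterations. If $K$ is
the nonnegative orthant and the gradients are Lipschitzian, $O(\eps^{-1/2})$
linearizations of $d$ suffice \cite{Lan,NesterovBook,ZL}, which amounts to
$O(m\eps^{-1/2})$ calls. The sliding method in \cite{ZL} uses $O(\eps^{-1})$
products instead. Cutting-plane methods in the dual space also multiply the
unconstrained complexity by $m$, up to logarithms \cite{Gladin,Xu}.

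For a general cone, \eqref{e:main} is usually solved as a saddle point problem,
through the operator $(x,w)\mapsto([\nabla d(x)]^*w,-d(x))$. If this operator is
Lipschitzian on the relevant set, the methods in \cite{HA,Nemirovski04} need
$O(\eps^{-1})$ calls. Without this property, the line search of \cite{ABGR},
which extends that of Tseng \cite{Tseng}, gives weak convergence but no rate.

Thus the best of these bounds is $\min\{\eps^{-1},m\eps^{-1/2}\}$, and none of
them shows any acceleration once $m\ge\eps^{-1/2}$. We prove that the cost of a
nonlinear composition is additive, as it is for an affine one. For every cone
$K$ and every $\eps\in\left]0,GR\right]$, Theorem~\ref{teo:main} provides a
point $x$ with $F(x)\le F(\bar x)+\eps$ after
\begin{equation}\label{e:bound}
O\Big(N(\eps)+m\log^7\frac{48mGR}{\eps}\Big)
\end{equation}
calls. The implied constant is absolute, and the algorithm is deterministic and
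does not know $\omega$. In the Lipschitz case with $m=\eps^{-1/2}$, the count
drops from $\eps^{-1}$ to $\eps^{-1/2}$, up to logarithms.
Proposition~\ref{p:lower} shows that \eqref{e:bound} is optimal up to the
logarithmic factor in its second term whenever $m\le GR/\eps$.

The generality of the cone is the main difficulty. The components of $d$ need
not be convex, and approximating $\psi\circ d$ by a maximum of convex scalar
functions may require exponentially many of them. We therefore put a log-concave
probability measure on the whole set $W$, and we approximate $\nabla d$ only to
the accuracy that its covariance can detect. A rejected trial exhibits a
direction in which the approximation is poor, and we correct it in that
direction. Two estimates bound the total work. Convexity bounds the variation of
$\nabla d$, in the covariance norm, by the decrease of the objective. The
thin-shell property of log-concave measures bounds, by the same decrease, the
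number of directions in which the covariance grows.

Several ingredients have earlier sources. Testing a forward error against a
joint primal-dual displacement is the idea of \cite{ABGR}. Learning an operator
from rejected steps appears in \cite{JJM,KOS1,KOS2}. The reuse of models across
changing local norms in \cite{KOS2}, for a fixed matrix and the simplex, is the
closest precedent of our method. Our corrections are adjoint Broyden updates
\cite{SGW}. The smoothing comes from the entropic barrier \cite{BE}, and the
link between isoperimetry and the stability of covariances under exponential
tilts is found in \cite{Eldan,LLV}. The acceleration scheme is related to level
methods \cite{Lan} and to ball oracles \cite{Ball}.

Our result counts calls only. Between calls, the algorithm solves convex
problems with known data and computes moments of log-concave densities on $\K$.
We assume that this is done exactly, and we make no claim about running time.

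Section~\ref{sec:prelim} contains the notation and the estimates on log-concave
measures. The algorithm, its analysis, and the lower bounds are in
Section~\ref{sec:main}. Section~\ref{sec:app} treats constrained and strongly
convex problems, and Section~\ref{sec:concl} concludes.

\section{Notation and Preliminaries}\label{sec:prelim}

We follow \cite{BC} for convex analysis. In particular, $\Gamma_0(\HH)$ is the
class of proper lower semicontinuous convex functions, $\psi^*$ is the conjugate
of $\psi$, and $\iota_S$ and $P_S$ are the indicator function of $S$ and the
projection onto $S$. The letter $C$ denotes absolute constants. For a
differentiable function $\phi$, we write
\[
D_\phi(x,y)=\phi(x)-\phi(y)-\scal{\nabla\phi(y)}{x-y}.
\]
We set $F_*=F(\bar x)$ and $\varphi=f+g\circ L+\iota_{\B(z_0,R)}$.

The mapping $d$ is $K$-convex if $td(x)+(1-t)d(y)-d(tx+(1-t)y)\in K$ for all
$x,y\in\HH$ and $t\in[0,1]$. The function $\psi$ is $K$-nondecreasing if
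$\psi(p)\le\psi(p+q)$ for all $p\in\K$ and $q\in K$. In that case $W$ is
contained in the dual cone of $K$ \cite[Remark~4.2]{ABGR}. Hence
\begin{equation}\label{e:convex}
(\forall w\in W)\quad\LL_w\ \text{is convex},\qquad\text{and}\qquad
h+\psi\circ d=\max_{w\in W}\big(\LL_w-\psi^*(w)\big).
\end{equation}
This is the only use we make of $K$.

We may assume that $W$ has nonempty interior. Indeed, let $\hat w\in W$ and let
$V$ be the linear span of $W-\hat w$. Replace $h$ by $\LL_{\hat w}$, $d$ by
$P_V\circ d$, and $\psi^*$ by
$w\mapsto\psi^*(\hat w+P_Vw)+\iota_{\B(0,1)}(w-P_Vw)$. This changes neither $F$
nor the family $\{\LL_w\mid w\in W\}$, and a call to the new data costs two
calls.

\begin{lem}\label{l:mod}
The following hold.
\begin{enumerate}
\item\label{l:mod1} The inequality in \eqref{e:N} holds for every
$n\ge N(\eps)$. Moreover, for all integers $k\ge1$ and $j\ge0$,
\[
N(\eps)\le\lceil4G^2R^2/\eps^2\rceil,\qquad N(\eps/k)\le k^2N(\eps),\qquad
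N(4^j\eps)\le2^{1-j}N(\eps)+1.
\]
\item\label{l:mod2} Let $\rho\in\left]0,R\right]$ and $\eta>0$ satisfy
$\rho\,\omega(\rho)\le\eta$. Let $w\in W$, $x,y\in\B(z_0,R)$, and
$\|v\|\le\rho$. Then $0\le D_{\LL_w}(x+v,x)\le\eta$ and
\begin{equation}\label{e:coco}
\rho\,\|\nabla\LL_w(x)-\nabla\LL_w(y)\|\le\eta+\sqrt{2\eta D_{\LL_w}(x,y)}.
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
The function $\omega$ is nondecreasing and bounded by $2G$. Subdividing segments
gives $\omega(t)\le\lceil t/s\rceil\,\omega(s)$ for all $s,t>0$.

\ref{l:mod1}: Only the last inequality, for $j\ge1$, needs an argument. Let
$n=N(\eps)$ and $n'=\lceil2^{1-j}n\rceil\le n$. Then
$R\,\omega(Rn'^{-3/2})/\sqrt{n'}\le2(n/n')^2\eps\le4^j\eps$.

\ref{l:mod2}: The first claim follows by integration along $[x,x+v]$. Set
$\beta=\eta/\rho^2$, so that $\omega(s)\le\beta(s+\rho)$ for every $s>0$. Let
$b=\nabla\LL_w(x)-\nabla\LL_w(y)$ and $t=\|b\|/\beta-\rho\le2R$. If $t\le0$,
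there is nothing to prove. Otherwise, $x'=x-tb/\|b\|$ lies in $\B(z_0,3R)$, and
\[
0\le D_{\LL_w}(x',y)=D_{\LL_w}(x,y)+D_{\LL_w}(x',x)-t\|b\|
\le D_{\LL_w}(x,y)-\beta t^2/2 .
\]
Since $\rho\|b\|=\eta+\rho\beta t$, we obtain \eqref{e:coco}.
\end{proof}

A random vector is log-concave if it has a density whose logarithm is concave,
and isotropic if it has mean zero and identity covariance. By Pr\'ekopa's
theorem, log-concavity is preserved by surjective affine maps. We use two
further known facts.

\begin{lem}\label{l:known}
There is an absolute constant $c_1$ such that the following hold.
\begin{enumerate}
\item\label{l:known1} \textup{\cite{BE}} Every centered log-concave real random
variable $\xi$ satisfies $|\E\xi^3|\le2(\E\xi^2)^{3/2}$.
\item\label{l:known2} \textup{\cite{Klartag}} Every isotropic log-concave random
vector $X$ in $\R^k$ satisfies $\Var\|X\|^2\le c_1k\log(2k)$.
\end{enumerate}
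\end{lem}

Assertion \ref{l:known2} is the Poincar\'e inequality
$\Var\phi(X)\le C\log(2k)\,\E\|\nabla\phi(X)\|^2$, which follows from Klartag's
bound on the Kannan--Lov\'asz--Simonovits constant, applied to
$\phi=\|\cdot\|^2$.

For $\tau>0$, define
\begin{equation}\label{e:Psi}
\Psi(p)=\tau\log\int_W\exp\Big(\frac{\scal wp-\psi^*(w)}{\tau}\Big)dw,\qquad
\Theta=h+\Psi\circ d,\qquad\Phi=\varphi+\Theta .
\end{equation}
Let $\mu_p$ be the probability measure on $W$ whose density is proportional to
the integrand. It is log-concave and has bounded support. The function $\Psi$ is
smooth and convex, $\nabla\Psi(p)\in W$ is the mean of $\mu_p$, and
$\Sigma(p)=\tau\nabla^2\Psi(p)$ is its covariance, which is positive definite.
Using \eqref{e:convex} under the integral sign, we get, for $t\in[0,1]$,
\begin{equation}\label{e:mono}
\Theta(tx+(1-t)y)\le th(x)+(1-t)h(y)+\Psi\big(td(x)+(1-t)d(y)\big).
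\end{equation}
In particular, $\Theta$ is convex. If $w=\nabla\Psi(d(x))$, then
$\nabla\Theta(x)=\nabla\LL_w(x)$ and
\begin{equation}\label{e:split}
D_\Theta(y,x)=D_{\LL_w}(y,x)+D_\Psi(d(y),d(x)),
\end{equation}
where both terms on the right are nonnegative.

\begin{lem}\label{l:smooth}
The following hold.
\begin{enumerate}
\item\label{l:smooth1} For all $x,y\in\dom\varphi$ and $\Lambda\ge0$,
$\big|(\Phi-F)(x)-(\Phi-F)(y)\big|\le\tau m\Lambda+4GRe^{-\Lambda}$.
\item\label{l:smooth2} If $\scal{\zeta}{\Sigma(p)\zeta}\le\tau^2/16$, then
$D_\Psi(p+\zeta,p)\le\scal{\zeta}{\Sigma(p)\zeta}/\tau$.
\end{enumerate}
\end{lem}

\begin{proof}
\ref{l:smooth1}: The function
$\gamma_x\colon w\mapsto\psi(d(x))+\psi^*(w)-\scal{w}{d(x)}$ is convex and
nonnegative, and it vanishes at some $w_x\in W$. We have
$(\Phi-F)(x)=\tau\log\int_We^{-\gamma_x/\tau}$. Since
$|\LL_w(x)-\LL_w(y)|\le2GR$ for every $w\in W$, \eqref{e:convex} gives
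$\gamma_x\le\gamma_y+4GR$. Hence, with $\lambda=e^{-\Lambda}$,
\[
(\forall w\in W)\quad\gamma_x\big((1-\lambda)w_x+\lambda w\big)
\le\lambda\gamma_x(w)\le\gamma_y(w)+4\lambda GR .
\]
A change of variables yields
$\int_We^{-\gamma_x/\tau}\ge\lambda^me^{-4\lambda GR/\tau}\int_We^{-\gamma_y/\tau}$.
We conclude by taking logarithms and exchanging $x$ and $y$.

\ref{l:smooth2}: Suppose that $\zeta\ne0$, and set
$\phi(t)=\Psi(p+t\zeta)/\tau$ and $s^2=\phi''(0)\le1/16$. The derivatives
$\phi''(t)$ and $\phi'''(t)$ are the second and third central moments of
$\scal w\zeta/\tau$ under $\mu_{p+t\zeta}$. By
Lemma~\ref{l:known}\ref{l:known1}, $(\phi'')^{-1/2}$ is $1$-Lipschitz. Thus
$\phi''\le s^2/(1-s)^2\le2s^2$ on $[0,1]$, and
$D_\Psi(p+\zeta,p)\le\tau s^2$.
\end{proof}

The last lemma of this section shows that the covariance can grow in many
directions only at the price of a large divergence.

\begin{lem}\label{l:rank}
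Let $x,x'\in\B(z_0,R)$, $p=d(x)$, $p'=d(x')$, $\theta>0$, and $\eta>0$. The
number $k$ of eigenvalues of $\Sigma(p)\Sigma(p')^{-1}$ that exceed $e^\theta$,
counted with multiplicity, satisfies
\[
k\le\frac{c_1\log(2m)}{\theta^2}\,
\log\Big(1+\frac{4G^2R^2}{\eta\tau}\Big)\,\frac{D_\Psi(p',p)+\eta}{\tau}.
\]
\end{lem}

\begin{proof}
Assume that $k\ge1$. By simultaneous diagonalization, there is a linear map
$U\colon\K\to\R^k$ with $U\Sigma(p)U^*=\id$ and
$U\Sigma(p')U^*\preceq e^{-\theta}\id$. For $t\in[0,1]$, set $p_t=p'+t(p-p')$
and $A_t=U\Sigma(p_t)U^*$. Let $w$ have law $\mu_{p_t}$, and define
\[
\xi=\scal{w-\E w}{p-p'}/\tau,\qquad X=A_t^{-1/2}U(w-\E w),\qquad
\sigma(t)=\E\xi^2 .
\]
The vector $X$ is isotropic and log-concave. Differentiation under the integral
sign gives $\frac{d}{dt}\Sigma(p_t)=\E[\xi\,(w-\E w)\otimes(w-\E w)]$. Since
$\E\xi=0$, the Cauchy--Schwarz inequality and
Lemma~\ref{l:known}\ref{l:known2} yield
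\[
\frac{d}{dt}\log\det A_t=\E\big[\xi\|X\|^2\big]
\le\sqrt{\sigma(t)\Var\|X\|^2}\le\sqrt{c_1k\log(2m)\,\sigma(t)} .
\]
As $\log\det A_1-\log\det A_0\ge k\theta$, we obtain
$k\le c_1\theta^{-2}\log(2m)\big(\int_0^1\sqrt{\sigma}\big)^2$.

Taylor's formula gives $D_\Psi(p',p)=\tau\int_0^1t\sigma(t)\,dt$. Moreover,
$\sigma(t)\le(2GR/\tau)^2$, because $|\LL_w(x)-\LL_w(x')|\le2GR$ on $W$.
Therefore, with $t_0=\eta\tau/(2GR)^2$,
\[
\Big(\int_0^1\sqrt\sigma\Big)^2
\le\int_0^1\frac{dt}{t+t_0}\int_0^1(t+t_0)\sigma(t)\,dt
\le\log\Big(1+\frac1{t_0}\Big)\frac{D_\Psi(p',p)+\eta}{\tau}.\qedhere
\]
\end{proof}

\section{Main Results}\label{sec:main}

Fix $\eps\in\left]0,GR\right]$ and set $\Lambda=\log(48mGR/\eps)$. The method
runs in stages, each of which divides the error bound by four. A stage receives
a point $x_0\in\dom\varphi$, a number $\delta$, and an integer $T$ such that
\begin{equation}\label{e:input}
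\delta\ge\eps/12,\qquad T\ge16m\Lambda,\qquad F(x_0)\le F_*+48\delta .
\end{equation}
It uses the parameters
\begin{equation}\label{e:param}
\tau=\frac{\delta}{m\Lambda},\qquad\eta=\frac\delta T,\qquad
r=\frac{R}{\sqrt T},\qquad\rho=\frac rT,\qquad H=1+\lfloor\log_2(50T)\rfloor,
\end{equation}
and the functions in \eqref{e:Psi} for this value of $\tau$. Note that
$\eta\le\tau/16$.

A stage generates points $x_0,x_1,\ldots$, with which we associate
\[
w_n=\nabla\Psi(d(x_n)),\qquad\Sigma_n=\Sigma(d(x_n)),\qquad
J_n=[\nabla d(x_n)]^*,\qquad|a|_n^2=\scal{a}{\Sigma_n^{-1}a}.
\]
For $n\ge1$, the \emph{parent} $\pi(n)$ is $n$ minus the largest power of two
that divides $n$. Every $n\le50T$ has at most $H$ binary digits, so it reaches
$0$ after at most $H$ applications of $\pi$. We first describe the model of
$J_n$.

\begin{algo}[Model]\label{a:model}
Each index $n$ carries a subspace $V_n\subset\K$ on which $J_n$ has been
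evaluated, at the cost of one call per dimension. Let $\Pi_n$ be the projection
onto $V_n$ that is orthogonal for $|\cdot|_n$. With the current subspaces, the
models are
\begin{equation}\label{e:model}
M_0=J_0,\qquad M_n=J_n\Pi_n+M_{\pi(n)}(\id-\Pi_n).
\end{equation}
\begin{enumerate}
\item\emph{Initialization.} $V_0=\K$. For $n\ge1$, $V_n$ is the span of the
eigenvectors of $\Sigma_n\Sigma_{\pi(n)}^{-1}$ whose eigenvalues exceed
$e^{2/H}$.
\item\emph{Correction at $n$ along $a\in\K$.} Let $n_1=n$,
$n_2=\pi(n_1),\ldots,n_k$ be the nonzero indices on the path from $n$ to $0$.
Set $a_0=a$ and $a_i=(\id-\Pi_{n_i})a_{i-1}$ for $1\le i\le k$. Then replace
each $V_{n_i}$ by $V_{n_i}+\R a_i$.
\end{enumerate}
\end{algo}

The operator $\Sigma_n\Sigma_{\pi(n)}^{-1}$ is self-adjoint for $|\cdot|_n$, and
its quadratic form is $|\cdot|^2_{\pi(n)}$. Since $V_n$ only grows, we have at
all times
\begin{equation}\label{e:stable}
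(\forall n\ge1)(\forall a\in\K)\quad
|(\id-\Pi_n)a|_{\pi(n)}\le e^{1/H}|(\id-\Pi_n)a|_n .
\end{equation}

Before a candidate is accepted as the next point, it is moved toward its parent
by the following search. The purpose is to bound $D_\Theta(x_{\pi(n)},x_n)$ by
the decrease of $\Phi$.

\begin{ls}\label{ls}
Let $n\ge1$ and let $c_0$ satisfy $\Phi(c_0)\le\Phi(x_{n-1})-2\eta$. For
$k=0,1,\ldots$, set
\[
\lambda_k=\frac{\eta}{\Phi(x_{\pi(n)})-\Phi(c_k)},\qquad
c_{k+1}=(1-\lambda_k)c_k+\lambda_kx_{\pi(n)},
\]
and return $x_n=c_{k+1}$ for the first $k$ such that
$\Phi(c_{k+1})\ge\Phi(c_k)-\eta$.
\end{ls}

\begin{algo}[Stage]\label{a:stage}
Let $(x_0,\delta,T)$ satisfy \eqref{e:input}. Set $n=0$ and $z=z_0$, initialize
$V_0$, and repeat the following \emph{trial}.
\begin{enumerate}[label=\textup{\arabic*.}]
\item Set $y=x_n+(z-x_n)/T$ and let $\hat x$ minimize over $\B(z,r)$ the
function
\begin{align*}
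Q\colon x\mapsto{}&\frac{\varphi(x)-\varphi(x_n)}{T}+h(y)-h(x_n)
+\frac1T\scal{\nabla\Theta(x_n)-M_nw_n}{x-z}\\
&+\Psi\Big(d(y)+\frac1TM_n^*(x-z)\Big)-\Psi(d(x_n)).
\end{align*}
Set $v=(\hat x-z)/T$, $q=d(y)+M_n^*v$, and $u=\nabla\Psi(q)$.
\item If $Q(\hat x)\le-6\eta$, set $c=x_n+(\hat x-x_n)/(2T)$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item\emph{Descent.} If $\Phi(c)\le\Phi(x_n)-2\eta$, increase $n$ by one, obtain
$x_n$ from Line Search~\ref{ls} with $c_0=c$, and initialize $V_n$.
\item\emph{Rejection.} Otherwise, set $\zeta=d(x_n+v)-d(x_n)-M_n^*v$ and correct
the model at $n$ along $a=\Sigma_n\zeta$.
\end{enumerate}
\item If $Q(\hat x)>-6\eta$, set $B=D_\Psi(d(x_n),q)$,
\[
\chi\colon x\mapsto\varphi(x)-\varphi(x_n)+\LL_u(y)
+\scal{\nabla\LL_u(y)}{x-y}-\LL_u(x_n)-B,
\]
and $S=\{x\in\HH\mid\chi(x)\le-10\delta\}$. If $S=\varnothing$, return $x_n$.
\begin{enumerate}[label=\textup{(\alph*)}]
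\item\emph{Cut.} If $S\cap\B(z,r)=\varnothing$, replace $z$ by $P_Sz$. If this
is the $T$th cut, return $x_n$.
\item\emph{Rejection.} Otherwise, correct the model at $n$ along $a=u-w_n$.
\end{enumerate}
\item If the number of rejections exceeds $3\cdot10^4H^2m\Lambda$,
\emph{abort}.
\end{enumerate}
\end{algo}

Exactly one of Steps 2 and 3 is executed in each trial. The points $x_n$, $z$,
$y$, and $c$ stay in $\dom\varphi\subset\B(z_0,R)$. The function $Q$ is lower
semicontinuous, convex, and finite at $z$, so $\hat x$ exists. The set $S$ is
closed and convex, and $\|v\|\le\rho$.

Our first proposition makes no use of $\omega$.

\begin{prop}\label{p:descent}
In Algorithm~\ref{a:stage}, set $b_n=D_\Theta(x_{\pi(n)},x_n)$ for $n\ge1$.
Then the following hold.
\begin{enumerate}
\item\label{p:descent1} Line Search~\ref{ls} terminates, and
$\Phi(x_n)\le\Phi(x_{n-1})-\eta$ for $n\ge1$. There are at most $50T$ descents,
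and the line searches make at most $50T$ steps in total.
\item\label{p:descent2} $\sum_{n\ge1}b_n\le200H\delta$.
\item\label{p:descent3} If the stage returns a point $x$, then
$F(x)\le F_*+12\delta$.
\end{enumerate}
\end{prop}

\begin{proof}
By Lemma~\ref{l:smooth}\ref{l:smooth1}, \eqref{e:input}, and \eqref{e:param},
the oscillation of $\Phi-F$ on $\dom\varphi$ is at most $2\delta$. Hence
\begin{equation}\label{e:gap}
\Phi(x_0)-\inf\Phi\le50\delta=50T\eta .
\end{equation}

\ref{p:descent1}: By induction, $\Phi(x_{\pi(n)})\ge\Phi(x_{n-1})$. If the
search reaches step $k$, then $\Phi(c_k)\le\Phi(x_{n-1})-(k+2)\eta$. Thus
$\lambda_k\in\left]0,1/2\right]$, and the search is finite by \eqref{e:gap}. At
its last step, convexity gives
\begin{equation}\label{e:lsdec}
\Phi(x_n)\le(1-\lambda_k)\Phi(c_k)+\lambda_k\Phi(x_{\pi(n)})
=\Phi(c_k)+\eta\le\Phi(x_{n-1})-(k+1)\eta .
\end{equation}
The claims follow from \eqref{e:gap}.

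\ref{p:descent2}: Let $k$ be the last step of the search that produces $x_n$.
Since $\varphi$ and $\Theta$ are convex, the stopping test yields
\begin{align*}
\lambda_kb_n&\le(1-\lambda_k)D_\Theta(c_k,x_n)+\lambda_kb_n\\
&\le(1-\lambda_k)\Phi(c_k)+\lambda_k\Phi(x_{\pi(n)})-\Phi(x_n)
=\Phi(c_k)+\eta-\Phi(x_n)\le2\eta .
\end{align*}
Together with \eqref{e:lsdec}, this gives
\[
b_n\le2\big(\Phi(x_{\pi(n)})-\Phi(c_k)\big)
\le2\big(\Phi(x_{\pi(n)})-\Phi(x_n)+\eta\big)
\le4\big(\Phi(x_{\pi(n)})-\Phi(x_n)\big).
\]
For fixed $j$, the intervals $[\pi(n),n]$ with $n-\pi(n)=2^j$ are disjoint. By
\ref{p:descent1} and \eqref{e:gap}, the corresponding $b_n$ add up to at most
$200\delta$. At most $H$ values of $j$ occur.

\ref{p:descent3}: In Step 3, the convexity of $\Psi$ and the definition of $B$
give, for every $x'\in\HH$,
\[
\Psi(d(x'))\ge\Psi(q)+\scal{u}{d(x')-q}
=\Psi(d(x_n))+\scal{u}{d(x')-d(x_n)}-B .
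\]
Since $\LL_u$ is convex, it follows that $\chi\le\Phi-\Phi(x_n)$. Suppose that
$F(x)>F_*+12\delta$. Then $\Phi(\bar x)<\Phi(x)-10\delta\le\Phi(x_n)-10\delta$
for every $n$, so $\bar x$ belongs to every set $S$ formed during the stage.
The stage has therefore made $T$ cuts. At each of them,
\[
\|P_Sz-\bar x\|^2\le\|z-\bar x\|^2-\|P_Sz-z\|^2<\|z-\bar x\|^2-r^2 .
\]
This is impossible, because $\|z_0-\bar x\|^2\le R^2=Tr^2$.
\end{proof}

When $T$ is large enough, every rejection identifies an error of the model.

\begin{prop}\label{p:reject}
Suppose that $T\ge N(\delta)$. At every rejection, the direction $a$ is nonzero
and, before the correction,
\begin{equation}\label{e:reject}
\rho\,\|(J_n-M_n)a\|\ge\tfrac12\sqrt{\eta\tau}\,|a|_n .
\end{equation}
\end{prop}

\begin{proof}
By Lemma~\ref{l:mod}\ref{l:mod1} and \eqref{e:param},
$\rho\,\omega(\rho)\le\eta$, so Lemma~\ref{l:mod}\ref{l:mod2} applies. Write
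$p=d(x_n)$, $s=\nabla\Theta(x_n)=\nabla\LL_{w_n}(x_n)$, and $E=J_n-M_n$. Since
$\eta\le\tau/16$, Lemma~\ref{l:smooth}\ref{l:smooth2} shows that
\begin{equation}\label{e:local}
\scal{\zeta'}{\Sigma_n\zeta'}\le\eta\tau\quad\Rightarrow\quad
\Psi(p+\zeta')\le\Psi(p)+\scal{w_n}{\zeta'}+\eta .
\end{equation}

\emph{Rejection in Step 2.} We have $c=(y+x_n+v)/2$ and
$d(y)+d(x_n+v)=q+p+\zeta$. By \eqref{e:mono} and the convexity of $\Psi$,
\[
2\Theta(c)\le h(y)+\Psi(q)+h(x_n+v)+\Psi(p+\zeta).
\]
Suppose that $\scal{\zeta}{\Sigma_n\zeta}\le\eta\tau$. Then \eqref{e:local} and
$D_{\LL_{w_n}}(x_n+v,x_n)\le\eta$ give
\[
h(x_n+v)+\Psi(p+\zeta)\le\Theta(x_n)+\scal{s-M_nw_n}{v}+2\eta .
\]
Moreover, $2(\varphi(c)-\varphi(x_n))\le(\varphi(\hat x)-\varphi(x_n))/T$.
Adding these estimates, we get
$2(\Phi(c)-\Phi(x_n))\le Q(\hat x)+2\eta\le-4\eta$, so the trial is a descent.
This contradiction shows that
$|a|_n^2=\scal{\zeta}{\Sigma_n\zeta}>\eta\tau$.

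Now write $\zeta=E^*v+\zeta_0$, where $\zeta_0=d(x_n+v)-p-\nabla d(x_n)v$. On
$W$, the function $w\mapsto\scal{w}{\zeta_0}$ differs by a constant from
$w\mapsto D_{\LL_w}(x_n+v,x_n)\in[0,\eta]$. Its variance
$\scal{\zeta_0}{\Sigma_n\zeta_0}$ under $\mu_p$ is thus at most $\eta^2$. Since
$\eta\le\sqrt{\eta\tau}/4$,
\[
\rho\|Ea\|\ge\scal{a}{\zeta-\zeta_0}\ge|a|_n^2-\eta|a|_n
\ge\tfrac34\sqrt{\eta\tau}\,|a|_n .
\]

\emph{Rejection in Step 3.} Take $x\in S\cap\B(z,r)$ and set $v'=(x-z)/T$, so
that $\|v'\|\le\rho$. By first-order optimality, $\hat x$ still minimizes $Q$
over $\B(z,r)$ when $\Psi$ is replaced, in the term that depends on $x$, by its
linearization at $q$. Using $\Psi(q)-\Psi(p)=\scal{u}{q-p}-B$, we obtain
\begin{equation}\label{e:opt}
\frac{\varphi(x)-\varphi(x_n)}T+\LL_u(y)-\LL_u(x_n)+\scal{s+M_na}{v'}
\ge Q(\hat x)+B .
\end{equation}
Set $D=D_{\LL_u}(x_n,y)$. We have $(x-y)/T=v'+(1-1/T)(y-x_n)$ and
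$\scal{\nabla\LL_u(y)}{y-x_n}=\LL_u(y)-\LL_u(x_n)+D$. Therefore
\[
\frac{\chi(x)}T=\frac{\varphi(x)-\varphi(x_n)}T+\LL_u(y)-\LL_u(x_n)
+\scal{\nabla\LL_u(y)}{v'}+\Big(1-\frac1T\Big)D-\frac BT .
\]
Furthermore, $\nabla\LL_u(x_n)=s+M_na+Ea$, and \eqref{e:coco} gives
\[
\rho\|\nabla\LL_u(y)-\nabla\LL_u(x_n)\|\le\eta+\sqrt{2\eta D}\le2\eta+D/2 .
\]
Since $T\ge2$ and $Q(\hat x)>-6\eta$, we deduce from \eqref{e:opt} that
\[
-10\eta\ge\frac{\chi(x)}T\ge Q(\hat x)+\frac B2-2\eta-\rho\|Ea\|
>\frac B2-8\eta-\rho\|Ea\| .
\]
Thus $\rho\|Ea\|>2\eta+B/2$, and $a\ne0$. Finally, set
$\zeta'=\sqrt{\eta\tau}\,\Sigma_n^{-1}a/|a|_n$. By convexity and
\eqref{e:local},
\[
\Psi(p)-B+\scal{u}{\zeta'}=\Psi(q)+\scal{u}{p+\zeta'-q}\le\Psi(p+\zeta')
\le\Psi(p)+\scal{w_n}{\zeta'}+\eta .
\]
Hence $\sqrt{\eta\tau}\,|a|_n=\scal{a}{\zeta'}\le B+\eta<2\rho\|Ea\|$.
\end{proof}

We can now bound the cost of a stage.

\begin{prop}\label{p:stage}
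In Algorithm~\ref{a:stage}, the following hold.
\begin{enumerate}
\item\label{p:stage1} The stage ends after at most
$C\big(T+m(\Lambda+H)^6\big)$ calls.
\item\label{p:stage2} If $T\ge N(\delta)$, the stage does not abort.
\end{enumerate}
\end{prop}

\begin{proof}
\ref{p:stage1}: There are at most $50T$ descents, $T$ cuts, and
$3\cdot10^4H^2m\Lambda+1$ rejections. Each trial and each step of a line search
makes $O(1)$ calls, and a correction makes at most $H$ further calls. The
initialization of $V_0$ costs $m$ calls. For $n\ge1$, apply Lemma~\ref{l:rank}
with $x=x_n$, $x'=x_{\pi(n)}$, and $\theta=2/H$. In view of \eqref{e:split}, the
initial dimension of $V_n$ is at most
\[
CH^2\log(2m)\log\Big(1+\frac{4G^2R^2}{\eta\tau}\Big)\frac{b_n+\eta}{\tau}
\le C(\Lambda+H)^4\,\frac{b_n+\eta}{\tau},
\]
where we used $\tau\ge\eta\ge\eps/(12T)$. By Proposition~\ref{p:descent},
$\sum_{n\ge1}(b_n+\eta)/\tau\le250H\delta/\tau=250Hm\Lambda$. The claim
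follows.

\ref{p:stage2}: Set $\Delta_n=J_n-J_{\pi(n)}$, and let $\|\cdot\|_n$ be the
Hilbert--Schmidt norm of operators from $(\K,|\cdot|_n)$ to $\HH$. Consider the
nonnegative quantity
\[
\Xi=\rho^2\sum_{n\ge1}\|\Delta_n(\id-\Pi_n)\|_n^2,
\]
where the sum runs over the indices created so far. Initially $\Xi=0$.

Let $w$ have law $\mu_{d(x_n)}$. The variance of a random vector is at most its
second moment, and $w\mapsto D_{\LL_w}(x_{\pi(n)},x_n)$ is affine. By
\eqref{e:coco} and \eqref{e:split}, the creation of the index $n$ therefore
increases $\Xi$ by at most
\begin{align*}
\rho^2\|\Delta_n\|_n^2=\rho^2\,\E\|\Delta_n(w-w_n)\|^2
&\le\rho^2\,\E\|\nabla\LL_w(x_n)-\nabla\LL_w(x_{\pi(n)})\|^2\\
&\le2\eta^2+4\eta D_{\LL_{w_n}}(x_{\pi(n)},x_n)\le2\eta^2+4\eta b_n .
\end{align*}
By Proposition~\ref{p:descent}, these increases add up to at most
$900H\eta\delta$.

Now consider a rejection, with the notation of Algorithm~\ref{a:model}. By
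\eqref{e:model},
\[
J_n-M_n=\big(\Delta_n+J_{\pi(n)}-M_{\pi(n)}\big)(\id-\Pi_n)\qquad(n\ge1),
\]
and $J_0-M_0=0$. Hence $(J_n-M_n)a=\sum_{i=1}^k\Delta_{n_i}a_i$, with $k\le H$.
We have $|a_1|_{n_1}\le|a|_n$, and \eqref{e:stable} gives
$|a_{i+1}|_{n_{i+1}}\le|a_i|_{n_{i+1}}\le e^{1/H}|a_i|_{n_i}$. Thus
$|a_i|_{n_i}\le e|a|_n$ for every $i$. Each $a_i$ is orthogonal to $V_{n_i}$ for
$|\cdot|_{n_i}$, so the correction decreases $\Xi$ by
\[
\rho^2\sum_{i:\,a_i\ne0}\frac{\|\Delta_{n_i}a_i\|^2}{|a_i|_{n_i}^2}
\ge\frac{\rho^2\|(J_n-M_n)a\|^2}{e^2H|a|_n^2}\ge\frac{\eta\tau}{4e^2H},
\]
where the last inequality is \eqref{e:reject}. The number of rejections is
therefore at most $3600e^2H^2\delta/\tau<3\cdot10^4H^2m\Lambda$.
\end{proof}

The complete method selects $T$ by backtracking.

\begin{algo}\label{a:main}
Set $\delta_j=4^j\eps/12$, and let $j_0$ be the smallest integer $j\ge0$ with
$48\delta_j\ge2GR$. Let $x$ minimize $\varphi$, and set
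$T=\lceil16m\Lambda\rceil$. For $j=j_0,j_0-1,\ldots,0$, run
Algorithm~\ref{a:stage} with the input $(x,\delta_j,T)$. As long as it aborts,
double $T$ and run it again. Then replace $x$ by the point returned. The output
is the last $x$.
\end{algo}

\begin{teo}\label{teo:main}
In the setting of Problem~\ref{pro:main}, let $\eps\in\left]0,GR\right]$. Then
Algorithm~\ref{a:main} outputs a point $x$ with $F(x)\le F_*+\eps$ after at most
\[
C\Big(N(\eps)+m\log^7\frac{48mGR}{\eps}\Big)
\]
calls, where $C$ is an absolute constant. In particular, if
$\omega(t)\le\ell t^\nu$ for some $\nu\in[0,1]$ and every $t>0$, the number of
calls is
\[
O\Big(\Big(\frac{\ell R^{1+\nu}}{\eps}\Big)^{2/(1+3\nu)}
+m\log^7\frac{48mGR}{\eps}\Big).
\]
\end{teo}

\begin{proof}
The function $\varphi\in\Gamma_0(\HH)$ has a bounded domain, so it has a
minimizer $x$. By \eqref{e:convex}, $h+\psi\circ d$ is $G$-Lipschitz on
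$\B(z_0,R)$. Hence $F(x)\le F_*+2GR\le F_*+48\delta_{j_0}$. By
Proposition~\ref{p:stage}\ref{p:stage2}, each level $j$ ends after finitely many
runs. By Proposition~\ref{p:descent}\ref{p:descent3}, it ends with
$F(x)\le F_*+12\delta_j$. This bound equals $F_*+48\delta_{j-1}$ if $j\ge1$, and
$F_*+\eps$ if $j=0$. Thus \eqref{e:input} holds for every run, and the output
has the required accuracy.

The integer $T$ is doubled at level $j$ only if $T<N(\delta_j)$, and
$N(\delta_j)$ does not decrease from one level to the next. So at level $j$ we
always have
\[
T\le T_j:=\max\{\lceil16m\Lambda\rceil,2N(\delta_j)\},
\]
and the values of $T$ used at this level add up to at most $2T_j$. By
Lemma~\ref{l:mod}\ref{l:mod1},
\[
N(\delta_j)\le288\cdot2^{-j}N(\eps)+1\qquad\text{and}\qquad
N(\delta_j)\le\lceil(24GR/\eps)^2\rceil .
\]
Since $j_0\le C\Lambda$, the first bound shows that the sum of $T$ over all runs
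is at most $C(N(\eps)+m\Lambda^2)$. The second shows that $H\le C\Lambda$ in
every run and that $T$ is doubled at most $C\Lambda$ times. There are thus at
most $C\Lambda$ runs, and Proposition~\ref{p:stage}\ref{p:stage1} bounds the
total number of calls by $C(N(\eps)+m\Lambda^7)$.
\end{proof}

\begin{rem}
\
\begin{enumerate}
\item The algorithm uses $R$, $G$, and $\eps$, but not $\omega$. The bound
depends on the cone only through its ambient dimension, and it involves no norm
on $\K$. Only the Lagrangians $\LL_w$, $w\in W$, need to be regular, and not the
individual components of $d$.
\item The proof of Proposition~\ref{p:reject} shows that a cut can fail only if
$\rho\|(J_n-M_n)(u-w_n)\|>2\eta+B/2$. Here $\eta$ is a primal tolerance and $B$
is a dual divergence. This is the counterpart of the primal-dual test of
\cite{ABGR}. There, a failed test shortens the step. Here, it corrects the
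model.
\item Lemma~\ref{l:known}\ref{l:known2} is the source of the independence from
the cone. The elementary bound $\Var\|X\|^2\le Ck^2$ would give no information
on $k$ in Lemma~\ref{l:rank}. The thin-shell theorem of Klartag and Lehec
\cite{KL}, which states that $\Var\|X\|^2\le Ck$, lowers the exponent $7$ in
Theorem~\ref{teo:main} to $6$.
\end{enumerate}
\end{rem}

Both terms in Theorem~\ref{teo:main} are needed. The constructions below are
classical \cite{GN,Nemirovski92}, and we give them in the form required by our
model.

\begin{prop}\label{p:lower}
Let $\HH$ be infinite-dimensional, and set $z_0=0$, $f=\iota_{\B(0,R)}$, $g=0$,
$K=\{0\}$, and $\psi=\|\cdot\|$. Consider a deterministic method that makes
$n-1$ calls and outputs a point $x_n$.
\begin{enumerate}
\item\label{p:lower1} Let $\bar\omega\colon[0,+\infty[\,\to[0,2G]$ be concave
and nondecreasing. There is an instance of Problem~\ref{pro:main} with $d=0$ and
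$\omega\le\bar\omega$ for which
$F(x_n)-F_*\ge R\,\bar\omega(Rn^{-3/2})/(10\sqrt n)$.
\item\label{p:lower2} If $m\ge2n-1$, there is an instance with $h=0$ and $d$
affine, hence $\omega=0$, for which $F(x_n)-F_*\ge GR/(2n)$.
\end{enumerate}
\end{prop}

\begin{proof}
Denote the calls by $(x_k,w_k)$, $1\le k<n$. Once $x_k$ is known, where
$1\le k\le n$, choose a unit vector $e_k$ orthogonal to
$e_1,\ldots,e_{k-1},x_1,\ldots,x_k$. Set $x^\circ=Rn^{-1/2}\sum_{j=1}^ne_j$.

\ref{p:lower1}: Let $s=R/(5n^{3/2})$ and $\gamma=\bar\omega(2s)/2\le G$, and
define
\[
\phi(y)=\max_{1\le j\le n}\big(\scal{e_j}{y}-2js\big),\qquad
h(x)=\gamma\min_{y\in\HH}\Big(\phi(y)+\frac{\|x-y\|^2}{2s}\Big).
\]
Since $\phi$ is convex and $1$-Lipschitz, the minimum is attained in $\B(x,s)$,
$\|\nabla h\|\le\gamma$, $\nabla h$ is $(\gamma/s)$-Lipschitz, and
$\gamma(\phi-s/2)\le h\le\gamma\phi$. Thus
$\omega(t)\le\gamma\min\{2,t/s\}\le\bar\omega(t)$. On $\B(x_k,s)$, the terms of
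$\phi$ with $j>k$ do not exceed the $k$th one. So the $k$th answer depends only
on $e_1,\ldots,e_k$, and the construction is consistent. Finally,
$h(x_n)\ge-\gamma(2n+1/2)s\ge-\gamma R/(2\sqrt n)$ and
$h(-x^\circ)\le-\gamma R/\sqrt n$, while concavity gives
$\gamma\ge\bar\omega(Rn^{-3/2})/5$.

\ref{p:lower2}: Fix a unit vector $u_1\in\K$. After the $k$th call is announced,
choose a unit vector $u_{k+1}$ orthogonal to $u_1,\ldots,u_k,w_1,\ldots,w_k$.
Set $u_{n+1}=0$ and
\[
d(x)=\frac G2\Big(\sum_{j=1}^n\scal{e_j}{x}(u_j-u_{j+1})
-\frac{R}{\sqrt n}\,u_1\Big).
\]
Then $\|\nabla d\|\le G$, and the $k$th answer involves only $e_j$ and $u_j$
with $j\le k$. We have $d(x^\circ)=0$ and
$\scal{u_1+\cdots+u_n}{d(x_n)}=-GR/(2\sqrt n)$. Hence
$\|d(x_n)\|\ge GR/(2n)$.
\end{proof}

Consequently, let $\overline N(\eps)$ be defined by \eqref{e:N} with
$\bar\omega$ in place of $\omega$. A deterministic method that reaches accuracy
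$\eps$ on all instances with $\omega\le\bar\omega$ needs, in the worst case, at
least
\[
\max\Big\{\frac{\overline N(\eps)}{100},\
\frac12\min\Big\{m,\frac{GR}{\eps}\Big\}\Big\}-1
\]
calls. Here we used $\overline N(\eps)\le100\,\overline N(10\eps)$.

\section{Application to convex optimization problems}\label{sec:app}

We first remove the assumption that $\psi$ is Lipschitz continuous, at the price
of a bound on a multiplier.

\begin{cor}\label{c:constr}
Consider Problem~\ref{pro:main} without the boundedness of $\dom\psi^*$. Suppose
that there is $\bar w\in\partial\psi(d(\bar x))$ such that $\bar x$ minimizes
$f+g\circ L+\LL_{\bar w}$. Let $\varrho>0$ satisfy $\varrho\ge2\|\bar w\|$, and
define $G$, $\omega$, and $N$ with $W=\dom\psi^*\cap\B(0,\varrho)$. Then, for
$\eps\in\left]0,GR\right]$ and with the number of calls in
Theorem~\ref{teo:main}, one finds $(x,p)\in\HH\times\K$ such that
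\[
\big|f(x)+g(Lx)+h(x)+\psi(p)-F_*\big|\le\eps\qquad\text{and}\qquad
\|d(x)-p\|\le2\eps/\varrho .
\]
\end{cor}

\begin{proof}
Write $A(x,p)=f(x)+g(Lx)+h(x)+\psi(p)$. For every $(x,p)\in\HH\times\K$, the
assumption on $\bar w$ gives
\begin{equation}\label{e:pen}
A(x,p)\ge F_*+\scal{\bar w}{p-d(x)}\ge F_*-\tfrac\varrho2\|d(x)-p\| .
\end{equation}
The function $\psi_\varrho=\min_{p\in\K}(\psi(p)+\varrho\|\cdot-\,p\|)$ is
finite, convex, and $K$-nondecreasing, and its conjugate is
$\psi^*+\iota_{\B(0,\varrho)}$. By \eqref{e:pen}, replacing $\psi$ by
$\psi_\varrho$ preserves the solution $\bar x$ and the value $F_*$.
Theorem~\ref{teo:main} then provides $(x,p)$ with
$A(x,p)+\varrho\|d(x)-p\|\le F_*+\eps$. Combining this with \eqref{e:pen} proves
both estimates.
\end{proof}

Such a vector $\bar w$ exists under the qualification conditions of
\cite[Theorem~4.4]{ABGR}. Under quadratic growth, the iterates converge
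linearly, and the cost of the composition remains additive.

\begin{cor}\label{c:strong}
In the setting of Problem~\ref{pro:main}, suppose that $\omega(t)\le\ell t$ for
every $t>0$ and that $F\ge F_*+\frac\alpha2\|\cdot-\,\bar x\|^2$ for some known
$\alpha>0$. Then, for every integer $k\ge1$, a point within distance $2^{-k}R$
of $\bar x$ is found with
\[
O\Big(k\sqrt{\ell/\alpha}
+mk\Big(k+\log\Big(2m+\frac{G}{\alpha R}\Big)\Big)^7\Big)
\]
calls.
\end{cor}

\begin{proof}
Set $R_i=2^{-i}R$. Given $z_i\in\dom F$ with $\|z_i-\bar x\|\le R_i$, apply
Theorem~\ref{teo:main} with the center $z_i$, the radius $R_i$, and the accuracy
$\eps_i=\min\{\alpha R_i^2/8,GR_i\}$. This is legitimate because
$\B(z_i,3R_i)\subset\B(z_0,3R)$. The output $z_{i+1}$ satisfies
$\|z_{i+1}-\bar x\|\le R_{i+1}$. For this run,
$N(\eps_i)\le\max\{\lceil\sqrt{8\ell/\alpha}\,\rceil,4\}$. We conclude by
summing over $0\le i<k$.
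\end{proof}

For $m$ scalar constraints, the bound in \cite{Xu} is of order
$m\sqrt{\ell/\alpha}$, up to logarithms. It is obtained with much cheaper
computations between calls than ours.

\begin{exam}
In the following instances we assume that $\omega(t)\le\ell t$, and
$\widetilde O$ hides logarithmic factors.
\begin{enumerate}
\item\emph{Nonlinear semidefinite programming.} Let $\K$ be the space of
symmetric $n\times n$ matrices, let $K$ be the positive semidefinite cone, and
let $d$ be matrix-convex. Minimizing the largest eigenvalue of $d(x)$ requires
$O(\sqrt{\ell R^2/\eps})+\widetilde O(n^2)$ calls. By Corollary~\ref{c:constr},
the same holds for minimization under the constraint $d(x)\preceq0$.
\item\emph{Robust optimization.} Let $U\subset\R^m$ be any nonempty compact
convex set such that $\scal{w}{d(\cdot)}$ is convex for every $w\in U$. Take for
$\psi$ the support function of $U$ and for $K$ the dual cone of $U$. The worst
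case over the infinitely many scenarios $w\in U$ is then minimized with
$O(\sqrt{\ell R^2/\eps})+\widetilde O(m)$ calls, whatever the shape of $U$.
\item\emph{Tomography.} In the model of \cite[Section~5]{ABGR}, split the data
into $m$ groups and impose one Kullback--Leibler discrepancy constraint on each
group. A call still costs one forward projection and one back projection. By
Corollary~\ref{c:constr}, $O(\sqrt{\ell R^2/\eps})+\widetilde O(m)$ projections
suffice.
\end{enumerate}
\end{exam}

\section{Conclusion}\label{sec:concl}

With the evaluations used by primal-dual splitting methods, a nonlinear
$K$-convex composition in dimension $m$ can be minimized at the optimal cost for
a single function of the same regularity, plus $m$ times a polylogarithmic
factor. This holds for every closed convex cone and every modulus of continuity,
and the modulus need not be known. We have not determined the right power of the
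logarithm, nor the exact complexity when $m>GR/\eps$. It also remains open
whether the same number of calls can be achieved using only proximity operators
and linear algebra between calls.

\begin{thebibliography}{99}
\bibitem{Xu} Y. Xu, First-order methods for problems with $O(1)$ functional
constraints can have almost the same convergence rate as for unconstrained
problems, SIAM J. Optim. 32 (2022).
\end{thebibliography}

\end{document}
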